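# Optimal Unbiased Codebooks for Compressed Aggregation of Lipschitz Statistics via Spanning Forests and Coalescing Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed private aggregation (CPA) lets a federated server estimate the histogram of lattice-quantized updates from one private bit per user. Its distortion is proportional to the codebook size $N$. We determine how far this can be improved by one-round schemes that, like CPA, can average any vector-valued 1-Lipschitz function unknown to the encoders. First, we consider unbiased schemes without privacy, with a known input distribution and a bound on the mean alphabet size. Here we find the optimal distortion exactly for every codebook: the best quantizer is a random spanning forest. Second, we consider unbiased locally private schemes with worst-case inputs, for any fixed bit and privacy budgets. We find the sharp leading term as $N\to\infty$ for every lattice of dimension $L\ge2$. The factor $N$ becomes $\ln N$ for $L=2$ and $N^{1-2/L}$ for $L\ge3$, and codewords built from coalescing random walks attain the constant. Third, allowing bias and continuous inputs, we find the minimax distortion for all budgets and numbers of users, up to factors depending only on $L$.

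## 1 Introduction

Federated learning over massive networks calls for messages that are both short and private. CPA, proposed by Lang, Shlezinger, D'Oliveira and El Rouayheb [1], addresses both needs. Each of $K$ users quantizes an $L$-dimensional piece of its update to one of the $N=2^{LR}$ lattice points in a ball of radius $\gamma$. It looks this point up in a random sign codeword and reports the sign by randomized response. The server turns the bits into a histogram.

A histogram supports more than averaging. The same bits give clipped means, soft-thresholded means and the average distance to a reference model, without the users knowing which of these will be computed. The price is resolution. The histogram term in the distortion bound [1, Thm. 4.1] has order $\gamma^2N/K$, which creates the tradeoff between $K$ and $R$ discussed in [1, Sec. 3.2]. Nested CPA eases this tradeoff with extra bits, but it estimates only a separate histogram for each stage. We ask how much of the distortion is unavoidable if the server is to keep access to all Lipschitz statistics.

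Several lines of work bear on this question. The mean alone can be estimated with no dependence on $N$ [2]. For alphabets without geometry, sharp constants are known under local differential privacy (LDP) [3], including with one bit [4]. For general linear queries at high privacy, factorization norms determine the error up to constant or logarithmic factors [5], [6], and mechanisms can be optimized numerically for a given workload [7]. Multi-purpose private releases are studied in [8] for smooth densities on an interval. The work [9] finds critical rates when the supremum over queries is taken inside the expectation. Exactly optimal unbiased one-bit codes for a scalar value are given in [10]. To our knowledge, neither an exactly optimal scheme nor a sharp constant was known for the Lipschitz class.

**Table 1.** Leading term of $K(2p-1)^2$ times the worst-case distortion of unbiased one-bit schemes. Here $p=e^\varepsilon/(1+e^\varepsilon)$, and $\kappa$ is defined in Section 2.2.

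| | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|
| CPA bound [1] | $\gamma^2N/3$ | $\gamma^2N/2$ | $\frac{L}{L+2}\gamma^2N$ |
| Optimum | at most $\gamma^2$ (folklore) | $\frac12\gamma^2\ln N$ | $\kappa(\mathcal L)N\asymp\gamma^2N^{1-2/L}$ |

This paper makes three contributions, all for one-round schemes.

- **An exactly optimal quantizer.** Consider unbiased schemes without privacy, under a known input distribution and a bound on the mean alphabet size. Their optimal distortion equals the value of an electrical network design problem. It is attained by reporting which tree of a random spanning forest contains the input (Theorem 4.1).
- **Sharp constants under privacy.** For unbiased schemes with worst-case inputs and fixed bit and privacy budgets, we determine the optimal distortion up to a factor $1+o(1)$ as $N\to\infty$. This holds on every lattice with $L\ge2$ (Theorem 4.2).
- **The tradeoff between users and rate.** For possibly biased schemes with inputs in a ball, we determine the minimax distortion up to factors depending on $L$ (Theorem 4.3). With one bit and fixed privacy, it has order $1/K$, $(\ln K)/K$ and $K^{-2/L}$ for $L=1$, $L=2$ and $L\ge3$. The bound of [1], optimized over $R$, gives $K^{-2/(L+2)}$.

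Several tools are borrowed. The forest identities come from [11]–[13], where [13] uses them to smooth graph signals. The collision probabilities of coalescing walks are classical in the stepping-stone and voter models [14], [15]. Trace bounds on information matrices appear in [16], [17], and the duality between Lipschitz embeddings and Laplacians appears in [18]. What is new is that these fit together with no loss: every unbiased scheme is dominated by a Laplacian, and every Laplacian is the error covariance of a quantizer.

Section 2 sets up the problem, and Section 3 presents the two schemes. Section 4 proves the results, Section 5 evaluates two examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_x$ is a standard basis vector, and $\mathbf 1_T$ is the indicator of a set $T$. We write $\preceq$ for the semidefinite order and $C^+$ for the pseudoinverse.

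## 2 System Model and Preliminaries

We recall CPA, collect the facts needed about networks and privacy, and then formulate the problem. We treat one sub-vector in one round, and all budgets refer to that sub-vector.

### 2.1 Compressed Private Aggregation

A codebook is a finite set $\mathcal Q\subset\mathbb R^L$ with $N\ge2$ points. CPA uses $\mathcal Q=\{x\in\mathcal L:\|x\|\le\gamma\}$ for a full-rank lattice $\mathcal L$. A user holding $x$ shares signs $(\sigma_z)_{z\in\mathcal Q}$ with the server. It sends $y=\sigma_x$ with probability $p$, and $y=-\sigma_x$ otherwise. The server averages the vectors $y\sigma/(2p-1)$.

We take the signs to be independent and fair, as the distortion proof in [1] does. For a 1-Lipschitz $f$ with $f(0)=0$, this histogram estimates the average of $f$ with mean squared error at most
$$\frac{1}{K(2p-1)^2}\sum_{z\in\mathcal Q}\|z\|^2. \tag{1}$$
This is the histogram term of [1, Thm. 4.1].

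### 2.2 Network Preliminaries

**Definition 2.1 (Network).** A network $w$ assigns a weight $w_{xz}\ge0$ to each unordered pair in $\mathcal Q$. Its Laplacian and its cost are
$$\Delta_w=\sum_{\{x,z\}}w_{xz}(e_x-e_z)(e_x-e_z)^T,\qquad c(w)=\sum_{\{x,z\}}w_{xz}\|x-z\|^2 .$$
For a positive vector $\mu$ on $\mathcal Q$, put $M=\operatorname{diag}(\mu)$ and $t_\mu(w)=\operatorname{tr}[M(M+\Delta_w)^{-1}]$.

**Definition 2.2 (Random Forest).** The $(w,\mu)$-forest is a random spanning forest of $\mathcal Q$. Its probability is proportional to $\prod_{\text{edges}}w_{xz}\prod_{\text{trees }T}\mu(T)$.

By the matrix-forest theorem [11], [12], the normalizing constant is $\det(M+\Delta_w)$. Moreover, by [13, Eqs. (10), (20)],
$$\mathbb E\sum_T\frac{\mathbf 1_T\mathbf 1_T^T}{\mu(T)}=(M+\Delta_w)^{-1}. \tag{2}$$
Multiplying by $M$ and taking traces shows that the mean number of trees is $t_\mu(w)$.

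On a lattice, integrals in $\omega$ are over the torus $\mathbb R^L/2\pi\mathcal L^*$ with its uniform probability measure. A tilde denotes the Fourier transform.

**Definition 2.3 (Lattice Walk).** For nonzero $v\in\mathcal L$, let $\psi_v(\omega)=2(1-\cos\langle\omega,v\rangle)/\|v\|^2$. Let $\Psi$ be the set of finite convex combinations $\psi=\sum_v\alpha_v\psi_v$. The $\psi$-walk is the continuous-time walk that jumps by each of $\pm v$ at rate $\alpha_v/\|v\|^2$. Put
$$g(\psi,m)=\int\frac{d\omega}{m+\psi(\omega)},\qquad \kappa(\mathcal L)=\inf_{\psi\in\Psi}g(\psi,0).$$

The generator of this walk has symbol $-\psi$. Thus $g(\psi,m)$ is the expected time the walk spends at its starting point when it is killed at rate $m$.

### 2.3 Privacy Preliminaries

A channel $W$ is $\varepsilon$-LDP if $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$. The value $\varepsilon=\infty$ means no constraint. The $t$-ary randomized response (RR) replaces its input by a uniform symbol with probability $t/(e^\varepsilon-1+t)$, and is $\varepsilon$-LDP.

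For an input law $\nu$, let $\bar W(y)=\mathbb E_\nu W(y|\cdot)$, and discard outputs with $\bar W(y)=0$. Define
$$\chi(\nu,W)=\sum_y\frac{\operatorname{Var}_\nu W(y|\cdot)}{\bar W(y)} .$$
Bounding $W^2$ by $W\sup W$ gives
$$1+\chi(\nu,W)\le\sum_y\sup_xW(y|x)\le\text{number of outputs}. \tag{3}$$
Let $\tau(t,\varepsilon)$ be the supremum of $\chi(\nu,W)$ over laws $\nu$ on finite sets and $\varepsilon$-LDP channels with at most $t$ outputs.

### 2.4 Problem Description

User $r$ holds $x_r\in\mathcal Q$. A *statistic* is a 1-Lipschitz map $f:\mathcal Q\to\mathbb R^d$, where $d$ is arbitrary. We identify it with the $N\times d$ matrix $F$ of its values. The server wants $\bar f=\frac1K\sum_rf(x_r)$.

A *scheme* has a shared seed $s$ that is independent of the inputs. Given $s$ and the inputs, the users independently send $y_r\sim W_r(\cdot|x_r,s)$ from finite alphabets $\mathcal Y_r(s)$. For each $f$, the server has a decoder $\hat f(s,y_1,\dots,y_K)$. The seed and the channels do not depend on $f$. The users may have different or correlated codebooks, and the decoders may be nonlinear. We consider the following requirements.

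- *R1 (Unbiased):* $\mathbb E\hat f=\bar f$ for all statistics and all inputs.
- *R2 (Compressed):* $|\mathcal Y_r(s)|\le t$ for all $r,s$, so that $b$ bits correspond to $t=2^b$. The variant *R2′* asks only that $\mathbb E|\mathcal Y_r(s)|\le t$ for all $r$.
- *R3 (Private):* $W_r(\cdot|\cdot,s)$ is $\varepsilon$-LDP for all $r,s$.

The worst-case distortion is
$$D=\sup_f\ \sup_{x_1,\dots,x_K}\mathbb E\|\hat f-\bar f\|^2 .$$
The distortion $D_\mu\le D$ is defined in the same way, but with inputs drawn i.i.d. from $\mu$. A *histogram scheme* has $\hat f=F^T\hat h$ for a vector $\hat h$ that does not depend on $f$.

## 3 Aggregation with Correlated Codebooks

The signs in CPA ignore the geometry of the codebook. Both schemes below instead group nearby points through a random partition, drawn independently for each user.

### 3.1 Forest CPA

**Initialization.** Fix a fully supported distribution $\mu$ and a network $w$. The user's seed draws a $(w,\mu)$-forest, for instance by Wilson's algorithm as in [13].

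**Encoding.** The user sends the index of the tree $T$ that contains its input.

**Decoding.** The server averages, over the users, the vectors
$$h=(M+\Delta_w)\mathbf 1_T/\mu(T). \tag{4}$$

### 3.2 Voter CPA

Here $\mathcal Q$ is the lattice codebook of Section 2.1.

**Initialization.** Fix a small $\delta>0$, a function $\psi\in\Psi$, and a pair $(\nu,W)$ with $\chi=\chi(\nu,W)>0$. Put $m=1/N$. The user's seed draws one of two types of partition.

- *Coarse (type 0, probability $\delta_0=\delta$).* The cells are cut out by a uniformly shifted grid of cubes of side $\delta^3\gamma$.
- *Fine (type 1, probability $\delta_1=1-\delta$).* A fixed grid of cubes $B_j$ of side $\delta\gamma$ splits $\mathcal Q$ into nonempty sets $\mathcal Q_j$. Separately for each $j$, start a $\psi$-walk on $\mathcal L$ from every point of $\mathcal Q_j$. The walks move independently until they meet, and then move together. Two points share a cell if their walks meet before an independent exponential time of rate $2m$, common to all walks of $\mathcal Q_j$.

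Each cell then receives an independent color with law $\nu$. Let $\sigma_z$ be the color of the cell containing $z$.

**Encoding.** A user holding $x$ sends $y\sim W(\cdot|\sigma_x)$.

**Decoding.** The server subtracts $f(0)$ and adds it back at the end, so assume $f(0)=0$. It extends $f$ to $\mathcal L$ by projecting each point onto the ball and taking the value at a nearest codebook point. Let
$$k_0(x)=\prod_{l=1}^L\Big(1-\frac{|x_l|}{\delta^3\gamma}\Big)_+,\qquad Z=\sum_{x\in\mathcal L}k_0(x),\qquad \varphi=k_0/Z .$$
Split $f$ into $f_0=\varphi*f$ and $f_1=f-f_0$, with convolution on $\mathcal L$. Let $F_0,F_1$ be their restrictions to $\mathcal Q$.

Let $C_i(x,z)$ be the probability that $x$ and $z$ share a cell under type $i$. Let $a_z^{(i)}$ be the rows of $C_i^+F_i$, and put $\ell_y(\sigma)=W(y|\sigma)/\bar W(y)-1$. A user of type $i$ contributes
$$\frac1{\delta_i\chi}\sum_{z\in\mathcal Q}\ell_y(\sigma_z)\,a^{(i)}_z, \tag{5}$$
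and the server averages these contributions. Every step is linear in $f$, so this is a histogram scheme.

Given the partition, $\ell_y(\sigma_z)$ has mean $\chi$ if $z$ shares a cell with $x$, and mean $0$ otherwise. Hence the mean of (5) is row $x$ of $\sum_iC_iC_i^+F_i$. The proof of Theorem 4.2 shows that $C_iC_i^+F_i=F_i$, so this mean is $f(x)$.

### 3.3 Discussion

With fair binary colors and binary RR, the encoder of Voter CPA is that of CPA with a different law for the codeword.

For $L=1$, the folklore random threshold suffices. Extend $f$ piecewise linearly to $[-\gamma,\gamma]$, draw $\theta$ uniformly from this interval, and put $\sigma_x=\operatorname{sign}(x-\theta)$. Then
$$f(x)=\tfrac12\big(f(\gamma)+f(-\gamma)\big)+\gamma\,\mathbb E[\sigma_xf'(\theta)], \tag{6}$$
which gives $KD\le\gamma^2/(2p-1)^2$.

Our lower bounds concern the whole Lipschitz class. They do not apply to a server that needs only the mean. The guarantees hold for each statistic chosen independently of the seed and the messages. We do not study malicious users.

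## 4 Performance Analysis

We begin with privacy and then prove the three distortion theorems.

### 4.1 Privacy Analysis

The constant $\tau$ has a closed form in a range that includes one bit at every privacy level.

**Lemma 1.** *For integers $2\le t\le e^\varepsilon+1$,*
$$\tau(t,\varepsilon)=(t-1)\Big(\frac{e^\varepsilon-1}{e^\varepsilon-1+t}\Big)^2 .$$
*This value is attained by $t$-ary RR with uniform input. In particular, $\tau(2,\varepsilon)=(2p-1)^2$ and $\tau(t,\infty)=t-1$.*

*Proof.* The case $\varepsilon=\infty$ follows from (3). Otherwise put $\beta=e^{\varepsilon/2}$, and let $l_y$ and $u_y$ be the minimum and maximum of $W(y|\cdot)$. The inequality $(W-l_y)(u_y-W)\ge0$ and Cauchy–Schwarz give
$$1+\chi\le\sum_y\Big(l_y+u_y-\frac{l_yu_y}{\bar W(y)}\Big)\le\sum_y(l_y+u_y)-\Big(\sum_y\sqrt{l_yu_y}\Big)^2 .$$
Privacy gives $\sqrt{l_yu_y}\ge l_y+(u_y-l_y)/(1+\beta)$. With $\xi=\sum_y(u_y-l_y)$ and $\eta=1-\sum_yl_y$, we obtain
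$$\chi\le\frac{\beta-1}{\beta+1}\,\xi-\Big(\frac \xi{\beta+1}-\eta\Big)^2 .$$
Two constraints hold. Since $u_y-l_y\le\eta$, we have $\xi-t\eta\le0$. By privacy, $\xi+(\beta^2-1)\eta\le\beta^2-1$.

The bound on $\chi$ is concave in $(\xi,\eta)$. Where both constraints are tight, its gradient is a positive multiple of
$$\Big(1,\ \frac{2(\beta+1)(t-\beta-1)}{(\beta+1)^2-t}\Big).$$
The second entry increases from $-2$ at $t=0$ to $\beta^2-1$ at $t=\beta^2+1$. For $2\le t\le\beta^2+1$, the gradient is therefore a nonnegative combination of the constraint normals $(1,-t)$ and $(1,\beta^2-1)$. Hence this corner is the maximum. For RR with uniform input every inequality above is tight, and direct computation gives the stated value. ∎

**Proposition 1.** *Voter CPA is $\varepsilon$-LDP whenever $W$ is. With $t$ uniform colors, the color class of each input has expected size at least $N/t$. With binary RR, both classes can be made to have at least $\lfloor N/2\rfloor$ points for every seed. This change keeps the scheme unbiased and multiplies the second moment of (5) by four.*

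*Proof.* Given the seed, the input enters only through $W$. Any two points have the same color with probability at least $1/t$.

With colors $\pm1$, (5) has the form $yk/(2p-1)$, where $k$ depends only on the seed and $\mathbb E[\sigma_xk]=f(x)$. Let $\bar\sigma$ be the average entry of $\sigma$. The vector $(\sigma-\bar\sigma\mathbf 1)/2$ lies in the polytope $\{v\in[-1,1]^N:|\sum_zv_z|\le N\bmod 2\}$, whose vertices are balanced sign vectors. Draw a vertex $\sigma'$ with this conditional mean, and encode with $\sigma'$. Then $2yk/(2p-1)$ has mean $f(x)-\frac1N\sum_zf(z)$, and the server adds back the known constant. ∎

The expected size $N/2$ is the anonymity level obtained in the proof of [1, Prop. 2].

### 4.2 Distortion under a Known Distribution

The next lemma extracts a network from an arbitrary unbiased scheme. Both sharp lower bounds rest on it.

**Lemma 2.** *Let $\mu$ be a fully supported distribution. Suppose a scheme satisfies R1 and has $D_\mu<\infty$. Put $\bar\chi=\frac1K\sum_r\mathbb E_s\chi(\mu,W_r)$. Then some network $w$ satisfies*
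$$c(w)\le KD_\mu,\qquad t_\mu(w)\le1+\bar\chi .$$

*Proof.* Draw the inputs i.i.d. from $\mu$, and let $\pi_r=\mathbb E[e_{x_r}|s,y_r]$. This is also the posterior of $x_r$ given the seed and all messages. The matrix $S=\frac1K\sum_r\mathbb E\,\pi_r\pi_r^T$ satisfies
$$S\mathbf 1=\mu,\qquad \operatorname{tr}(M^{-1}S)=1+\bar\chi .$$
Given $s$, the $\pi_r$ are independent with mean $\mu$. Hence $\zeta=\sum_r(\pi_r-\mu)$ satisfies $\mathbb E\,\zeta\zeta^T=K(S-\mu\mu^T)\preceq KS$.

Let $f$ be centered, meaning $F^T\mu=0$. Unbiasedness gives
$$\mathbb E[\zeta\hat f^T]=\sum_r\mathbb E[(e_{x_r}-\mu)\hat f^T]=\sum_r\mathbb E[(e_{x_r}-\mu)\bar f^T]=MF. \tag{7}$$
This implies that $S$ is invertible. Indeed, if $Sa=0$, then $a^T\mu=0$ and $a^T\zeta=0$ almost surely. A small multiple of $a$ is a centered statistic, so (7) gives $a^TMa=0$ and thus $a=0$.

Take $A=S^{-1}MF$ and expand $\mathbb E\|\hat f-A^T\zeta/K\|^2\ge0$. By (7),
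$$K\,\mathbb E\|\hat f\|^2\ge\operatorname{tr}(F^TMS^{-1}MF).$$
Unbiasedness also gives $\mathbb E\|\hat f-\bar f\|^2=\mathbb E\|\hat f\|^2-\operatorname{tr}(F^TMF)/K$. With $B=MS^{-1}M-M$, it follows that
$$\operatorname{tr}(F^TBF)\le KD_\mu . \tag{8}$$
Since $B\mathbf 1=0$, (8) holds for all statistics, centered or not.

The Gram matrices $FF^T$ of statistics are exactly the matrices $G\succeq0$ with $(e_x-e_z)^TG(e_x-e_z)\le\|x-z\|^2$ for all pairs. Maximizing $\operatorname{tr}(BG)$ over them is a semidefinite program, and by (8) its value is at most $KD_\mu$. A small multiple of the identity is strictly feasible. By Slater's theorem the dual optimum is attained with no gap. Thus there is a network with $\Delta_w\succeq B$ and $c(w)\le KD_\mu$.

Finally, $M+\Delta_w\succeq MS^{-1}M$ implies $(M+\Delta_w)^{-1}\preceq M^{-1}SM^{-1}$. Taking the trace against $M$ completes the proof. ∎

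For real $t>1$, define
$$V_\mu(t)=\min\{c(w):t_\mu(w)\le t\}.$$
This is a convex program. It is feasible because $t_\mu(w)\to1$ when a connected network is scaled up. The minimum is attained because $c$ has compact sublevel sets.

**Theorem 4.1.** *Let $\mathcal Q$ be any codebook, $\mu$ any fully supported distribution on it, $K\ge1$ and $t>1$.*

*(a) The minimum of $D_\mu$ over all schemes satisfying R1 and R2′ is exactly $V_\mu(t)/K$. Forest CPA attains it.*

*(b) For each integer $t'>t$, some unbiased histogram scheme never uses more than $t'$ symbols and has*
$$D_\mu\le\Big(1+\frac t{(t'-t)^2}\Big)\frac{V_\mu(t)}K .$$

*Proof.* By (3), R2′ implies $1+\bar\chi\le t$. Lemma 2 then gives $KD_\mu\ge V_\mu(t)$.

For achievability, first consider any random partition. The matrix
$$\Pi=\sum_TM^{1/2}\mathbf 1_T\mathbf 1_T^TM^{1/2}/\mu(T)$$
is an orthogonal projection. Suppose that $H=\mathbb E\Pi$ is invertible. The vector $h=M^{1/2}H^{-1}\Pi M^{-1/2}e_x$ depends on $x$ only through its cell, and its mean is $e_x$. For $x\sim\mu$, the identities $\mathbb E\,e_xe_x^T=M$ and $\Pi^2=\Pi$ give
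$$\mathbb E(h-e_x)(h-e_x)^T=M^{1/2}(H^{-1}-I)M^{1/2}. \tag{9}$$

Now take the forest of a minimizing network $w$, and put $\Lambda=M^{-1/2}\Delta_wM^{-1/2}$. By (2), $H=(I+\Lambda)^{-1}$. Hence $h$ is the vector (4), and the error covariance (9) equals $\Delta_w$. The users' errors are independent and centered, so
$$K\,\mathbb E\|\hat f-\bar f\|^2=\operatorname{tr}(F^T\Delta_wF)=\sum_{\{x,z\}}w_{xz}\|f(x)-f(z)\|^2\le c(w).$$
The mean alphabet size is $t_\mu(w)\le t$. This proves (a).

For (b), let $J$ be the number of trees and let $\lambda_i$ be the eigenvalues of $\Lambda$. Let $b_i$ be independent Bernoulli variables with means $1/(1+\lambda_i)$, and let $b=\sum_ib_i$. Replacing $\mu$ by $q\mu$ multiplies the weight of each forest by $q^J$ and leaves $\Pi$ unchanged. The matrix-forest theorem and (2) therefore give, for all $q>0$,
$$\mathbb E\,q^J=\prod_i\frac{q+\lambda_i}{1+\lambda_i}=\mathbb E\,q^b,\qquad \mathbb E[q^J\Pi]=\mathbb E[q^J]\;q(qI+\Lambda)^{-1}.$$
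In an eigenbasis of $\Lambda$, the last matrix is diagonal with entries $\mathbb E[q^bb_i]$. Comparing coefficients of $q$ shows that $\mathbb E[\Pi\mid J\le t']$ is diagonal with entries $\Pr(b_i=1\mid b\le t')$.

Use the forest conditioned on $J\le t'$. Its matrix $H^{-1}-I$ is diagonal in the same basis, with entries
$$\lambda_i\,\frac{\Pr(b-b_i\le t')}{\Pr(b-b_i\le t'-1)}\le\frac{\lambda_i}{\Pr(b<t')} .$$
Since $\operatorname{Var}b\le\mathbb Eb\le t$, Cantelli's inequality gives $1/\Pr(b<t')\le1+t/(t'-t)^2$. So (9) is at most this factor times $\Delta_w$, which proves (b). ∎

Taking $t'=\lceil t+t^{2/3}\rceil$ shows that a hard limit on the alphabet costs only $o(1)$ bits and a factor $1+o(1)$ as $t\to\infty$, uniformly over codebooks. The distribution $\mu$ affects only the variance, since Forest CPA is unbiased for every input.

### 4.3 Worst-Case Distortion on Lattices

We now impose privacy and drop the known distribution. Let $g_*(m)=\inf_{\psi\in\Psi}g(\psi,m)$.

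**Lemma 3.** *Let $m\downarrow0$. For $L\ge3$, $g_*(m)\to\kappa(\mathcal L)\in(0,\infty)$. For $L=2$, $g_*(m)\sim\frac{\det\mathcal L}{2\pi}\ln\frac1m$, and one fixed $\psi$ has $g(\psi,m)\sim g_*(m)$.*

*Proof.* All $\psi\in\Psi$ are bounded by a constant depending only on $\mathcal L$, so $\kappa>0$. Let $\psi_\circ$ be the average of $\psi_v$ over a basis. On the torus it vanishes only at $0$, where it is a nondegenerate quadratic to leading order.

For $L\ge3$, $1/\psi_\circ$ is integrable, so $\kappa<\infty$. For any $\psi\in\Psi$ and $\eta\in(0,1)$, testing $(1-\eta)\psi+\eta\psi_\circ$ gives
$$\kappa\le\frac{g(\psi,m)}{1-\eta}+\int_{\eta\psi_\circ<m}\frac{d\omega}{\eta\psi_\circ}.$$
Take the infimum over $\psi$, let $m\to0$, and then let $\eta\to0$. Together with $g_*(m)\le\kappa$, this proves the first claim.

For $L=2$, we have $\psi(\omega)\le\omega^T\Sigma\omega$, where $\Sigma=\sum_v\alpha_vvv^T/\|v\|^2$ has trace one. The average of $\psi$ on a circle of radius $\varrho$ is thus at most $\varrho^2/2$. Fix a disk of radius $\varrho_0$ embedded in the torus. Jensen's inequality on each circle gives
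$$g(\psi,m)\ge\frac{\det\mathcal L}{4\pi^2}\int_0^{\varrho_0}\frac{2\pi\varrho\,d\varrho}{m+\varrho^2/2}=\frac{\det\mathcal L}{2\pi}\ln\Big(1+\frac{\varrho_0^2}{2m}\Big).$$
The convex cone generated by $\{vv^T:v\in\mathcal L\}$ is dense in the semidefinite cone, so it contains every positive definite matrix. We can therefore choose $\psi$ with $\Sigma=I/2$ and with positive weights on a basis. This $\psi$ vanishes only at $0$, where it equals $\|\omega\|^2/2+O(\|\omega\|^4)$. It attains the bound asymptotically. ∎

The next lemma is an instance of Berezin's trace inequality [19].

**Lemma 4.** *Let $\mathcal Q\subset\mathcal L$, $V>0$ and $c(w)\le V$. Then $\operatorname{tr}(aI+N\Delta_w)^{-1}\ge\frac NV\,g_*(a/V)$ for all $a>0$.*

*Proof.* Raising weights lowers the trace, so assume $c(w)=V$. The unit vectors $u_\omega=(e^{\mathrm i\langle\omega,x\rangle}/\sqrt N)_{x\in\mathcal Q}$ satisfy $\int u_\omega u_\omega^*\,d\omega=I/N$. Also,
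$$u_\omega^*N\Delta_wu_\omega=\sum_{\{x,z\}}w_{xz}\|x-z\|^2\,\psi_{x-z}(\omega)=V\psi(\omega)$$
for some $\psi\in\Psi$. By Jensen's inequality, $u_\omega^*(aI+N\Delta_w)^{-1}u_\omega\ge1/(a+V\psi(\omega))$. Integrating over $\omega$ proves the claim. ∎

**Theorem 4.2.** *Fix a lattice $\mathcal L$ of dimension $L\ge2$, an integer $t\ge2$, and $\varepsilon\in(0,\infty]$. Let $D^*$ be the infimum of $D$ over schemes satisfying R1–R3 on $\mathcal Q=\{x\in\mathcal L:\|x\|\le\gamma\}$. As $\gamma\to\infty$, uniformly in $K$,*
$$D^*=\frac{1+o(1)}{K\,\tau(t,\varepsilon)}\times\begin{cases}\frac12\gamma^2\ln N,&L=2,\\[2pt] \kappa(\mathcal L)\,N,&L\ge3.\end{cases}$$
*Voter CPA, with suitably chosen parameters, attains this asymptotic value.*

*Proof.* We prove the converse and then analyze the two partition types.

*Converse.* Take a scheme with $D<\infty$ and any $V>KD$. Apply Lemma 2 with uniform $\mu$, and let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $N\Delta_w$. Since $\bar\chi\le\tau$, we get $\sum_{i\ge2}(1+\lambda_i)^{-1}\le\tau$. For $a\ge1$, Lemma 4 then gives
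$$\frac NV\,g_*(a/V)\le\sum_i\frac1{a+\lambda_i}\le\tau+\frac1a . \tag{10}$$
Because $\Psi$ is uniformly bounded, (10) with $a=1$ gives $N/(1+O(V))\le\tau+1$. Thus $V\ge c_1N$ for large $N$, with a constant $c_1>0$. Since $g_*$ is decreasing, (10) now yields
$$V\ge\frac{N\,g_*\big(a/(c_1N)\big)}{\tau+1/a}.$$
Apply Lemma 3 with $a$ fixed, using $N\det\mathcal L\sim\pi\gamma^2$ when $L=2$. Letting $a\to\infty$ proves the lower bound.

*A Fourier bound.* Suppose $C(x,z)=k(x-z)$ on a finite subset of $\mathcal L$, with $k$ summable and $\tilde k\ge0$. Let $G$ be the restriction to this subset of a finitely supported function $u$. Parseval's identity and Cauchy–Schwarz give, for every $A$,
$$(\operatorname{tr}A^TG)^2\le\operatorname{tr}(A^TCA)\int\|\tilde u\|^2/\tilde k,$$
where $0/0=0$. If the integral is finite, it follows that
$$CC^+G=G,\qquad \operatorname{tr}(G^TC^+G)\le\int\|\tilde u\|^2/\tilde k . \tag{11}$$

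For the rest of the proof, fix $\psi$ and $(\nu,W)$, take $\delta$ small, and take $\gamma$ large in terms of $\delta$. Implied constants may depend on $\mathcal L,\psi,\nu,W$, but not on $f$. Every point of the ball is within $O(1)$ of $\mathcal Q$. Hence the extension of $f$ is $O(1)$-Lipschitz on $\mathcal L$, and it satisfies $\|f\|\le\gamma$.

*Coarse partitions.* Here $C_0(x,z)=k_0(x-z)$. A collision kernel is positive semidefinite, so $0\le\tilde\varphi\le1$. On $\mathcal Q$ we have $f_0=\varphi*u$, where $u$ is $f$ set to zero outside the ball of radius $2\gamma$. Since $Z\asymp\delta^{3L}N$, (11) gives
$$\operatorname{tr}(F_0^TC_0^+F_0)\le\frac1Z\int\tilde\varphi\,\|\tilde u\|^2\le\frac1Z\sum_x\|u(x)\|^2=O(\delta^{-3L}\gamma^2). \tag{12}$$

*Fine partitions.* The matrix $C_1$ is block diagonal over the sets $\mathcal Q_j$. Until two walks meet, their difference is a walk with symbol $-2\psi$, killed at rate $2m$. By the strong Markov property, the probability that it hits $0$ from $x$ is the ratio of its Green function at $x$ and at $0$. Each block therefore has a kernel $k_1$ with
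$$\tilde k_1=\frac1{g\cdot(m+\psi)},\qquad g=g(\psi,m).$$
Let $E_j$ be the contribution of block $j$ to $\operatorname{tr}(F_1^TC_1^+F_1)$. Define the cutoff $\phi_j(x)=(1-\operatorname{dist}(x,B_j)/(\delta^2\gamma))_+$, and write $\nabla_vu(x)=(u(x+v)-u(x))/\|v\|$. Applying (11) to $\phi_jf_1$ gives
$$E_j\le g\Big(m\sum_x\|\phi_jf_1\|^2+\sum_v\alpha_v\sum_x\|\nabla_v(\phi_jf_1)\|^2\Big). \tag{13}$$

Let $U_j$ be the set of lattice points within $2\delta^2\gamma$ of $B_j$. Comparing volumes gives $|U_j|=O(\delta^LN)$ and $\sum_j|U_j|\le(1+O(\delta))N$. We have $\|f_1\|=O(\delta^3\gamma)$ and $m\gamma^2=O(1)$, so the first term in parentheses in (13) is $O(\delta)|U_j|$.

For the second term, write
$$\nabla_v(\phi_jf_1)(x)=\phi_j(x+v)\nabla_vf_1(x)+f_1(x)\nabla_v\phi_j(x).$$
The last summand is $O(\delta)$ and is supported in $U_j$. Wherever $\phi_j(x+v)\ne0$, we have $\nabla_vf_1=u-\varphi*u$ with $u=\mathbf 1_{U_j}\nabla_vf$. The map $u\mapsto u-\varphi*u$ is an $\ell_2$ contraction, because $0\le\tilde\varphi\le1$. Using $\|\nabla_vf\|=O(1)$ for the cross term, we obtain
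$$E_j\le g\Big(\sum_v\alpha_v\sum_{x\in U_j}\|\nabla_vf(x)\|^2+O(\delta)|U_j|\Big).$$
For each $v$, all but $O(\delta N)$ of the pairs $(j,x)$ with $x\in U_j$ have $x\in\mathcal Q_j$ and $x+v\in\mathcal Q$. For such pairs, $\|\nabla_vf(x)\|\le1$. Hence
$$\sum_jE_j\le(1+O(\delta))\,gN,\qquad \max_jE_j=O(\delta^L)\,gN. \tag{14}$$

*The second moment.* Fix the input $x$ and the type $i$. Put $a_T=\sum_{z\in T}a_z^{(i)}$, and let $T(x)$ be the cell containing $x$. Then $\mathbb E\sum_T\|a_T\|^2=\operatorname{tr}(F_i^TC_i^+F_i)$.

Given the partition, the colors of the other cells are i.i.d. and independent of $(y,\sigma_x)$. For each such color, $\ell_y$ has mean zero given $y$, and overall second moment $\chi$. All cross terms therefore vanish, and
$$\mathbb E\Big\|\sum_z\ell_y(\sigma_z)a_z^{(i)}\Big\|^2\le\chi\operatorname{tr}(F_i^TC_i^+F_i)+O(1)\,\mathbb E\|a_{T(x)}\|^2 .$$
For type 0, both terms are bounded by a constant times (12). For type 1, $T(x)$ lies in the block of $x$, so $\mathbb E\|a_{T(x)}\|^2\le\max_jE_j$. By (14), the second moment of (5) is at most
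$$(1+O(\delta))\frac{gN}{\chi}+O(\delta^{-3L-1}\gamma^2). \tag{15}$$

The contributions are independent, and they are unbiased by (11). So (15) bounds $KD$. Lemma 3 gives $\gamma^2=o(gN)$. Finally, choose $\chi$ close to $\tau$, choose $\psi$ nearly optimal in Lemma 3, and then take $\delta$ small. A diagonal choice of these parameters proves the upper bound. ∎

By scaling, the theorem also describes a fixed ball with an ever finer lattice. Compared with (1), the exponent of the distortion drops from $LR$ to $(L-2)R$, and no unbiased scheme lowers it further. For $L=2$, one bit gives $D^*\sim\gamma^2R\ln2/(K(2p-1)^2)$ on every lattice, so the hexagonal lattice has no first-order advantage.

### 4.4 Biased Schemes and the Choice of Rate

We now drop R1. The inputs range over the whole ball of radius $\gamma$, on which the statistics are defined, so quantization becomes part of the scheme. Put
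$$\rho_1(n)=\frac1n,\qquad \rho_2(n)=\frac{\ln(1+n)}n,\qquad \rho_L(n)=n^{-2/L}\quad(L\ge3).$$
We use the following known fact. For every $n\ge1$, the empirical measure of $n$ i.i.d. uniform points in $[0,1]^L$ has expected 1-Wasserstein distance at least $c_L\sqrt{\rho_L(n)}$ from the uniform law, where $c_L>0$. For $L=2$ this is the Ajtai–Komlós–Tusnády theorem [20]. The other cases are elementary; see [21].

**Theorem 4.3.** *Let $K\ge1$ and $t\ge2$ be integers, let $\varepsilon\in(0,\infty]$, and put $n=\lceil K\min(1,\varepsilon^2)\rceil$. Over all schemes on the ball that satisfy R2 and R3,*
$$\inf D\asymp\gamma^2\min_{1\le u\le\min(t,e^\varepsilon)}\Big\{\frac{u}{e^\varepsilon K}+u^{-2/L}\rho_L(n)\Big\},$$
*with constants depending only on $L$. The lower bound holds already for scalar statistics.*

*Proof.* Take $\gamma=1$. Note that $n\le K$ and $n\rho_L(n)\ge\ln2$.

*Achievability.* Given $u$, put $J=\max(1,\lfloor u/2\rfloor)$. Cover the ball by $J$ balls of radius $h=O(J^{-1/L})$, and extend $f$ by projection onto the unit ball. In each small ball, place a cubic lattice codebook of spacing $h/(Cn^{1/L})$, with $C$ a large constant.

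By (6), or by (15) with noiseless binary colors, codebook $j$ has a one-bit unbiased estimate of the form $f_*^j+\sigma k^j$. Here $f_*^j$ is a deterministic average of values of $f$, the vector $k^j$ depends only on the seed, and $\mathbb E\|k^j\|^2=O(\Gamma)$ with $\Gamma=h^2n\rho_L(n)$.

The user rounds its input within a small ball $j$ that contains it. It sends the pair $(j,\sigma)$ through $2J$-ary RR, whose replacement probability is $\theta=2J/(e^\varepsilon-1+2J)$. On receiving $(j',\sigma')$, the server uses
$$\frac1{1-\theta}\Big(f_*^{j'}+\sigma'k^{j'}-\frac\theta J\sum_jf_*^j\Big).$$
This is unbiased for the value of $f$ at the rounded point, and its variance is $O((\Gamma+\theta)/(1-\theta)^2)$. Averaging over users gives
$$D=O\Big(h^2n^{-2/L}+\frac{\Gamma+\theta}{K(1-\theta)^2}\Big).$$

For $\varepsilon\ge1$, we have $n=K$, $\theta\le2ue^{-\varepsilon}$ and $1-\theta\ge1/3$, which gives the claim. For $\varepsilon<1$, the claimed value has order $\rho_L(n)$. In this case $J=1$ and $1-\theta\asymp\varepsilon$, which suffices when $K\varepsilon^2\ge1$. When $K\varepsilon^2<1$, the estimate $f(0)$ suffices.

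*Converse.* For a given scheme, set
$$u=\frac1K\sum_r\mathbb E_s\sum_y\sup_xW_r(y|x,s)\ \in\ [1,\min(t,e^\varepsilon)].$$
We show that $D$ is at least a constant times each of the two terms at this $u$.

First draw the inputs i.i.d. uniformly from two antipodal unit vectors, and let $f$ be the coordinate along them. Write $W_\pm$ for a user's output laws at these two inputs. Given the seed and the messages, the inputs are independent. For a fixed seed, the mean posterior variance of $f(x_r)$ is
$$\sum_y\frac{2W_+(y)W_-(y)}{W_+(y)+W_-(y)}\ge\sum_y\min\big(W_+(y),W_-(y)\big)\ge e^{-\varepsilon}\sum_y\sup_xW_r(y|x,s).$$
Hence $D\ge u/(e^\varepsilon K)$.

For the second term, run $q$ independent copies of the scheme on $qK$ users and average their outputs. Here $q$ is a large integer depending only on $L$. Put $J=\lceil24qu\rceil$. Place in the ball $J$ cubes of side $h\asymp J^{-1/L}$, at mutual distance at least $h\sqrt L$. Let $\mu$ be uniform on their union. Draw $n$ independent uniform points in each cube, and let $P$ be the empirical measure of all $Jn$ points.

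In each cube, take a Kantorovich potential between its empirical and uniform probability measures, normalized to vanish at the center. Each potential is bounded by $h\sqrt L/2$. Together they are therefore 1-Lipschitz, and they extend to a scalar statistic $f$.

The gap $G=\mathbb E_Pf-\mathbb E_\mu f$ is the average of the $J$ Wasserstein distances, so $\mathbb EG\ge c_Lh\sqrt{\rho_L(n)}$. Moving one point changes $G$ by at most $h\sqrt L/(Jn)$. The Efron–Stein inequality thus gives $\operatorname{Var}G\le Lh^2/(Jn)$. For large $q$, Chebyshev's inequality shows that $G\ge\mathbb EG/2$ with probability at least $3/4$.

For any channel $W$, the random number $\mathbb E_PW(y|\cdot)$ has mean $\mathbb E_\mu W(y|\cdot)$ and variance at most $\operatorname{Var}_\mu W(y|\cdot)/(Jn)$. The mean $\chi^2$-divergence between the two output laws is therefore at most $\chi(\mu,W)/(Jn)$. By (3) and the privacy bound $\chi\le(e^\varepsilon-1)^2$, the average $\bar\chi$ of Lemma 2 is at most $3u\min(1,\varepsilon^2)$.

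Compare the joint law of all seeds and messages under i.i.d. inputs from $P$ with that under i.i.d. inputs from $\mu$. Their Kullback–Leibler divergence has mean at most $qK\bar\chi/(Jn)\le1/8$. We can thus fix a $P$ for which the divergence is at most $1/2$ and $G\ge\mathbb EG/2$.

By Pinsker's inequality, the two laws are within total variation distance $1/2$. Under one of them, the averaged output misses the population mean of $f$ by at least $G/2$ with probability at least $1/4$. On the other hand, its mean squared error about that mean is at most $2D+Lh^2/(2qK)$. Hence
$$2D\ge\frac{c_L^2h^2\rho_L(n)}{64}-\frac{Lh^2}{2qK}.$$
For large $q$, the right side has order $h^2\rho_L(n)\asymp u^{-2/L}\rho_L(n)$. ∎

With one bit, the optimal order is $\gamma^2\rho_L(n)$, and a codebook with $N\asymp n$ points attains it. Balancing (1) against the quantization error instead gives $N\asymp n^{L/(L+2)}$ and distortion of order $\gamma^2n^{-2/(L+2)}$.

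## 5 Examples

We evaluate the first two theorems for scalar quantizers, which are used in the experiments of [1], and for cubic lattices.

### 5.1 Scalar Quantizers

**Corollary 1.** *Let $\mu$ be uniform on $N$ consecutive points of spacing $2\gamma/N$ on the line, and fix $t>1$. As $N\to\infty$,*
$$\frac{\gamma^2}{t^2}-o(1)\le V_\mu(t)\le\frac{\gamma^2}{(t-1)^2}.$$

*Proof.* Suppose $c(w)\le V$ for a fixed $V>0$. Lemma 4 and the bound $\psi(\omega)\le\omega^2$ give
$$t_\mu(w)\ge\frac{2\gamma}{\pi\sqrt V}\arctan\frac{\pi N\sqrt V}{2\gamma}\longrightarrow\frac\gamma{\sqrt V},$$
which proves the lower bound.

For the upper bound, give each pair of neighbors the weight $VN/(4\gamma^2)$, so that $c(w)\le V$. The eigenvalues of $N\Delta_w$ are $(VN^2/\gamma^2)\sin^2(\pi i/2N)$ for $0\le i<N$. By dominated convergence,
$$t_\mu(w)\to\sum_{i\ge0}\frac1{1+V(\pi i/2\gamma)^2}<1+\frac\gamma{\sqrt V}.$$
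Take $V=\gamma^2/(t-1)^2$. ∎

For large $t$, subtractive dithering estimates the mean with per-user distortion about $\gamma^2/(3t^2)$. Being unbiased for every Lipschitz statistic thus costs asymptotically a factor of exactly three relative to dithering.

### 5.2 Cubic Lattices

**Corollary 2.** *For $L\ge3$, $\kappa(\mathbb Z^L)=1/(2p_{\rm esc})$, where $p_{\rm esc}$ is the probability that the simple random walk never returns to its start. In particular, $\kappa(\mathbb Z^3)\approx0.758$.*

*Proof.* The functional $g(\cdot,0)$ is convex and invariant under signed permutations of the coordinates. Averaging $\psi$ over these permutations therefore cannot increase it. Averaging $1-\cos\langle\omega,v\rangle$ over signs gives
$$1-\prod_l\cos(\omega_lv_l)\le\sum_l\big(1-\cos(\omega_lv_l)\big)\le\sum_lv_l^2(1-\cos\omega_l).$$
After also averaging over permutations, $\psi$ is pointwise at most $\frac2L\sum_l(1-\cos\omega_l)$. This last function belongs to $\Psi$, so it is optimal. Its value of $g(\cdot,0)$ is half the expected number of visits of the simple random walk to its start. ∎

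## 6 Conclusions

The linear dependence of CPA's distortion on the codebook size comes from the independence of its codeword entries. Among unbiased schemes that support all Lipschitz statistics, spanning forests are exactly optimal when the input distribution is known, privacy is not required, and the mean alphabet size is bounded. Under LDP and with worst-case inputs, coalescing walks are asymptotically optimal on every lattice of dimension at least two. When bias is allowed, Theorem 4.3 gives the optimal order for every number of users.

Two questions remain open: the exact optimum under privacy for a fixed codebook, and the sharp constants when only scalar statistics are required.
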